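# Limits of the inertial mappings in the mildly inertial subgradient extragradient method: an exact threshold for strong convergence and the optimal residual rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the mildly inertial subgradient extragradient method of Akutsah et al., two inertial terms with parameters $\gamma_m,\theta_m$ pass through freely chosen nonexpansive mappings $T_m$. We ask what the best choice of these mappings can achieve. Put $\omega_m=\gamma_m+\theta_m+\gamma_m\theta_m$ and $W_N=\omega_1+\dots+\omega_N$. We assume that $\limsup\omega_m<1$ and that the relaxation parameters stay away from $0$ and $1$. If $\liminf W_N/N=0$, every infinite-dimensional Hilbert space carries a smooth convex minimization problem, depending on $\{\omega_m\}$, on which every choice of $T_m$ gives weak but not strong convergence, even a choice made with knowledge of the solutions. If $\liminf W_N/N>0$, explicit mappings of rank at most one give strong convergence for every monotone equilibrium problem in the method's scope without a fixed point constraint. If $\liminf\omega_m>0$, they also do so for pseudomonotone problems with such a constraint. For a small initial step size and problem-dependent $T_m$, the optimal worst-case order of the least step residual among the first $N$ iterations is $1/(\sqrt N+W_N)$.

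**Keywords:** subgradient extragradient; mildly inertial; equilibrium problem; strong convergence; lower bound

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g$ be a real bifunction that vanishes on the diagonal. The equilibrium problem (EP) of Muu and Oettli [21] asks for a point $x^*\in C$ with
$$g(x^*,w)\ge0,\quad\forall w\in C. \tag{1.1}$$
We write $EP(g)$ for its solution set and $F(S)$ for the fixed point set of a nonexpansive mapping $S$. The aim is to find a point of $\Omega=EP(g)\cap F(S)$.

Hieu [16] carried the subgradient extragradient method of Censor et al. [8] over to (1.1), and Yang and Liu [26] gave it a self-adaptive step size. Inertial extrapolation goes back to Polyak [22] and, for proximal methods, to Alvarez and Attouch [2]; see [9] for a recent treatment. Following Ceng et al. [7], Akutsah et al. [1] placed nonexpansive mappings $T_m$ inside the inertial terms. Their method takes its extragradient step from the point $z_m$ given by
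$$w_m=x_m+\gamma_m(T_mx_m-T_mx_{m-1}),\qquad z_m=w_m+\theta_m(T_mw_m-T_mx_{m-1}). \tag{1.2}$$
They state weak convergence for summable $\gamma_m,\theta_m$. The mappings $T_m$ are unrelated to the problem, and the evidence offered for their usefulness is numerical [1, Remark 3.1].

Weak convergence cannot in general be upgraded for methods without inertia. The classical examples are due to Genel and Lindenstrauss [11], Baillon [3], Güler [13] and Hundal [18]. Recent examples treat Cesàro means [5], the Douglas–Rachford algorithm [6] and FISTA [10]. Each concerns a specified iteration. In (1.2), however, $T_m$ can point the inertial displacement in any direction, including straight at a solution.

In the positive direction, Halpern's anchoring [14] gives strong convergence and a residual of order $1/N$ [19, 23], also with adaptive parameters [15]. Sadeghi et al. [24, 25] allow freely directed deviations under a norm condition. Their accelerated special case uses momentum coefficients that tend to one. This leaves the following question.

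*How large must $\gamma_m$ and $\theta_m$ be before the best choice of $T_m$ can force strong convergence or improve the rate?*

Put $\omega_m=\gamma_m+\theta_m+\gamma_m\theta_m$ and $W_N=\sum_{m\le N}\omega_m$. Assume that $\limsup\omega_m<1$, which holds for all inertial parameters allowed in [1], and that the relaxation parameters stay away from $0$ and $1$. We prove the following.

1. If $\liminf W_N/N=0$ and $\dim H=\infty$, there is a smooth convex minimization problem on which no choice of $T_m$ gives strong convergence. No choice even reduces the distance to $\Omega$ by more than a prescribed fraction (Theorem 4.1).
2. If $\liminf W_N/N>0$, an explicit rule gives strong convergence for monotone $g$ with $S=I$, and for $g(x,y)=f(y)-f(x)$ with any $S$ and constant relaxation. The threshold is therefore exact for these two classes. For convergent $\{\omega_m\}$ it is exact for the whole pseudomonotone class (Theorem 4.2 and Corollary 4.1).
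3. For a small initial step size and problem-dependent $T_m$, the optimal worst-case order of $\min_{m\le N}\|x_{m+1}-z_m\|$ is $1/(\sqrt N+W_N)$ (Theorems 4.3 and 4.4).

The first result is the main one. When $\sum\omega_m^2$ is small, failure of strong convergence follows from Güler's example by the Cauchy–Schwarz inequality. Theorem 4.1 reaches sequences that tend to zero arbitrarily slowly, and some that do not tend to zero. To our knowledge, neither such an example nor the threshold has appeared before.

Section 2 collects tools, and Section 3 states the algorithm and our choice of $T_m$. Section 4 contains the theorems. Section 5 applies them to particular parameters, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $I$ for the identity, $P_D$ for the metric projection, $N_C$ for the normal cone, and $t_-=\max\{-t,0\}$. Opial's lemma and the demiclosedness of $I-S$ are used in their standard forms [4].

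**Definition 2.1.** A bifunction $g:H\times H\to\mathbb R$ is

(a) *monotone* on $C$ if $g(x,y)+g(y,x)\le0$ for $x,y\in C$;

(b) *pseudomonotone* on $C$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

(c) of *Lipschitz type* with constant $c>0$ if, for $x,y,z\in H$,
$$g(x,y)+g(y,z)\ge g(x,z)-c\|x-y\|^2-c\|y-z\|^2.$$

**Lemma 2.1.** *Let $f:H\to\mathbb R$ be convex with $1$-Lipschitz gradient. Let $U$ be $\operatorname{prox}_f=(I+\nabla f)^{-1}$ or $I-\nabla f$. Then $U$ is nonexpansive, $\|\nabla f(Uz)\|\le\|z-Uz\|$, and*
$$2f(Uz)+\|Uz-x\|^2\le2f(x)+\|z-x\|^2,\quad\forall x,z\in H. \tag{2.1}$$

*Proof.* Nonexpansiveness is standard [4]. The vector $\nabla f(Uz)$ equals $z-Uz$ in the first case and $Uz-U^2z$ in the second, which gives the gradient bound. Convexity, together with the descent lemma in the second case, gives
$$f(Uz)\le f(x)+\langle z-Uz,Uz-x\rangle+\tfrac12\|Uz-z\|^2.$$
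This is (2.1). □

**Lemma 2.2** (Hoffman [17])**.** *Let $\zeta_1,\dots,\zeta_k\in H$ and $D=\{x:\langle x,\zeta_i\rangle\ge0,\ i\le k\}$. There is $G\ge1$ such that $\operatorname{dist}(x,D)^2\le G\sum_{i\le k}\langle x,\zeta_i\rangle_-^2$ for all $x\in H$.*

This is the finite-dimensional theorem applied in the span of the $\zeta_i$.

**Lemma 2.3.** *Let $0\le\omega_m\le M$ and $W_N=\sum_{m\le N}\omega_m$. For positive integers $B$ put*
$$\Phi(B)=\sum_{j\ge0}2^{-j/2}\Big(\frac{W_{2(j+2)B}}{B}\Big)^{1/2}.$$
*If $\liminf W_N/N=0$, then $\liminf_{B\to\infty}\Phi(B)=0$.*

*Proof.* Fix $J$. Let $N\to\infty$ along a sequence with $W_N/N\to0$, and take $B=\lfloor N/(2J+4)\rfloor$. The terms with $j\le J$ tend to zero. The others add up to at most $\sum_{j>J}2^{-j/2}(2M(j+2))^{1/2}$, which tends to zero as $J\to\infty$. □

## 3. The algorithm and the proposed mappings

**Assumption 3.1.** The set $C\subset H$ is nonempty, closed and convex, and:

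(1) $g:H\times H\to\mathbb R$ vanishes on the diagonal, is pseudomonotone on $C$, and is of Lipschitz type with constant $c$;

(2) $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for $y\in C$;

(3) $g(x,\cdot)$ is convex and continuous on $H$ for $x\in H$;

(4) $S:H\to H$ is nonexpansive and $\Omega=EP(g)\cap F(S)\ne\emptyset$.

By Minty's standard argument, $EP(g)=\{x\in C:g(y,x)\le0\ \forall y\in C\}$. Hence $\Omega$ is closed and convex.

**Assumption 3.2.** We have $\tau_1>0$, $\kappa\in(0,1)$, and $\beta_m\in[b,1-b]$ for some $b>0$. The parameters $\gamma_m,\theta_m$ are nonnegative, and $\limsup\omega_m<1$.

Fix $q\in(0,1)$ and $m_1$ with $\omega_m\le q$ for $m\ge m_1$, and put
$$M=\prod_{m}\max\{1,\omega_m/q\},\qquad\sigma_m=\tfrac14\min\{\omega_m,1\}.$$
Then
$$\omega_m\le M,\qquad\frac{\omega_m}{4M}\le\sigma_m\le\frac14,\qquad\prod_{i=j}^{m}\omega_i\le Mq^{m-j+1}. \tag{3.1}$$

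**Algorithm 3.1** (Akutsah et al. [1])**.**

**Step 0.** Choose $x_0,x_1\in H$. For $m\ge1$, perform Steps 1 and 2.

**Step 1.** Choose a nonexpansive $T_m:H\to H$, compute $z_m$ from (1.2), and let
$$y_m=\operatorname*{argmin}_{u\in C}\{\tau_mg(z_m,u)+\tfrac12\|u-z_m\|^2\}.$$

**Step 2.** Take $\psi_m\in\partial g(z_m,\cdot)(y_m)$ with $z_m-\tau_m\psi_m-y_m\in N_C(y_m)$, and let
$$C_m=\{w:\langle z_m-\tau_m\psi_m-y_m,w-y_m\rangle\le0\},$$
$$u_m=\operatorname*{argmin}_{u\in C_m}\{\tau_mg(y_m,u)+\tfrac12\|u-z_m\|^2\},\qquad x_{m+1}=(1-\beta_m)u_m+\beta_mSu_m.$$
Put
$$\Delta_m=g(z_m,u_m)-g(z_m,y_m)-g(y_m,u_m),\qquad Q_m=\|z_m-y_m\|^2+\|u_m-y_m\|^2.$$
Set $\tau_{m+1}=\min\{\tau_m,\kappa Q_m/(2\Delta_m)\}$ if $\Delta_m>0$, and $\tau_{m+1}=\tau_m$ otherwise.

**Remark 3.1.** Our $\kappa$ is $\mu/(2\lambda)$ in [1]. The definition of $u_m$ is printed there with $\|y_m-z_m\|^2$, and we use the term $\|u-z_m\|^2$ that appears in the proof there. We define $g$ and $S$ on all of $H$ because the method evaluates them outside $C$. We omit the stopping test $y_m=z_m$, which does not certify that $z_m\in F(S)$.

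Throughout, we write
$$d_m=\|x_m-x_{m-1}\|,\qquad v_m=z_m-x_m,\qquad e_m=\|x_{m+1}-z_m\|.$$
We call $e_m$ the *step residual*. The next lemma describes the freedom that $T_m$ provides.

**Lemma 3.1.** *Every nonexpansive $T_m$ gives $\|v_m\|\le\omega_md_m$. Conversely, if $\|v\|\le\sigma_md_m$, then some linear nonexpansive $T_m$ of rank at most one gives $v_m=v$.*

*Proof.* We have $\|w_m-x_m\|\le\gamma_md_m$ and $\|z_m-w_m\|\le\theta_m(1+\gamma_m)d_m$. This proves the first claim.

If $v=0$, take $T_m=0$. Otherwise put $h=(x_m-x_{m-1})/d_m$ and $\hat v=v/\|v\|$, and let $T_mx=t\langle x,h\rangle\hat v$ with $t\in[0,1]$. Then
$$v_m=\big(t\gamma_m+t\theta_m+t^2\gamma_m\theta_m\langle\hat v,h\rangle\big)d_m\hat v. \tag{3.2}$$
For some $t\in(0,1]$, the numbers $\gamma=t\gamma_m$ and $\theta=t\theta_m$ satisfy $\gamma+\theta+\gamma\theta=4\sigma_m\le1$. Then $\gamma\theta\le(\gamma+\theta)/4$, so the bracket in (3.2) is at least $\frac34(\gamma+\theta)\ge\sigma_m$. The bracket vanishes at $t=0$, so it takes the value $\|v\|/d_m$ for some $t\in[0,1]$. □

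The required $t$ solves an equation of degree at most two. We propose to choose $T_m$ in this way with
$$v_m=\alpha_m(x_1-x_m),\qquad\alpha_m=\frac{\sigma_md_m}{1+L_m+\|x_m-x_1\|},\qquad L_m=\sum_{j\le m}\sigma_jd_j. \tag{3.3}$$
This rule uses only past iterates, and it satisfies $\|v_m\|\le\sigma_md_m$.

We single out two classes of problems under Assumption 3.1.

- **Type 1:** $g$ is monotone on $C$ and $S=I$.
- **Type 2:** $g(x,y)=f(y)-f(x)$ with $f:H\to\mathbb R$ convex and continuous, and $\beta_m\equiv\beta$ is constant. This includes the pure fixed point problem $g=0$.

## 4. Convergence analysis

Assumptions 3.1 and 3.2 are in force whenever Algorithm 3.1 is used. The first lemma collects standard estimates; compare [1, 26]. Put
$$r_m=\|z_m-y_m\|+\|y_m-u_m\|+\|Su_m-u_m\|,$$
so that $e_m\le r_m$. Also put $\kappa'=(1+\kappa)/2$ and $\nu=\frac13\min\{1-\kappa',b(1-b)\}$.

**Lemma 4.1.** *The step sizes are nonincreasing and have a limit $\tau>0$. There is $m_0$ such that, for $m\ge m_0$, $x\in C$ and $p\in\Omega$,*
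$$\|u_m-x\|^2\le\|z_m-x\|^2-(1-\kappa')Q_m+2\tau_mg(y_m,x), \tag{4.1}$$
$$\|x_{m+1}-p\|^2\le\|z_m-p\|^2-\nu r_m^2. \tag{4.2}$$
*One may take $m_0=1$ if $\{\tau_m\}$ is constant, in particular if $\tau_1\le\kappa/(2c)$. If $r_{m_k}\to0$ and $z_{m_k}\rightharpoonup\bar x$, then $\bar x\in\Omega$.*

*Proof.* Since $\Delta_m\le cQ_m$, we have $\tau_m\ge\min\{\tau_1,\kappa/(2c)\}$. Also $2\tau_m\Delta_m\le\kappa(\tau_m/\tau_{m+1})Q_m$, which is at most $\kappa'Q_m$ from some index $m_0$ on.

The optimality of $u_m$ over $C_m\supset C$, and the subgradient inequality together with $u_m\in C_m$, give
$$\tau_m(g(y_m,x)-g(y_m,u_m))\ge\langle z_m-u_m,x-u_m\rangle,$$
$$\tau_m(g(z_m,u_m)-g(z_m,y_m))\ge\langle z_m-y_m,u_m-y_m\rangle.$$
Twice the sum of the right-hand sides is $\|u_m-x\|^2-\|z_m-x\|^2+Q_m$. This proves (4.1). Now (4.2) follows from $g(y_m,p)\le0$ and
$$\|x_{m+1}-p\|^2\le\|u_m-p\|^2-\beta_m(1-\beta_m)\|Su_m-u_m\|^2.$$

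Inequality (4.1) also gives
$$2\tau_mg(y_m,x)\ge-\|u_m-z_m\|\big(\|u_m-x\|+\|z_m-x\|\big),\quad x\in C. \tag{4.3}$$
If $r_{m_k}\to0$ and $z_{m_k}\rightharpoonup\bar x$, then $y_{m_k}$ and $u_{m_k}$ also converge weakly to $\bar x$, so $\bar x\in C$. By (4.3) and Assumption 3.1(2), $\bar x\in EP(g)$. By demiclosedness, $\bar x\in F(S)$. □

In particular, for $m\ge m_0$ we have $e_m=0$ exactly when $z_m\in\Omega$.

**Lemma 4.2.** *For a problem of type 2, $\{\tau_m\}$ is constant and $x_{m+1}=Uz_m$ for a fixed nonexpansive mapping $U$. For a problem of either type there is $K$ such that*
$$\|x_{m+1}-z_j\|\le\|z_m-z_j\|+Ke_j,\quad\forall m,j\ge m_0. \tag{4.4}$$

*Proof.* For type 2 we have $\Delta_m=0$. The choice of $\psi_m$ shows that $y_m$ also solves the minimization over $C_m$, so $u_m=y_m$. Thus $U$ is a proximal mapping followed by $(1-\beta)I+\beta S$, and (4.4) holds with $K=1$.

For type 1 we have $x_{m+1}=u_m$. Inequality (4.1) at index $j$, with $x=y_j$, gives $\|u_j-y_j\|\le\sqrt{\kappa'}\|z_j-y_j\|$. Both norms are therefore at most $K_0e_j$, where $K_0=(1-\sqrt{\kappa'})^{-1}$. Put $D=\|z_m-y_j\|$ and $\Lambda=\tau_1/\tau$. Monotonicity and (4.3) at index $j$ give
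$$\tau_mg(y_m,y_j)\le-\tau_mg(y_j,y_m)\le\Lambda e_j\big(D+\sqrt{Q_m}+K_0e_j\big).$$
Insert this in (4.1) with $x=y_j$, and maximize over $Q_m$. We obtain
$$\|u_m-y_j\|^2\le D^2+2\Lambda e_jD+K_1^2e_j^2\le(D+K_1e_j)^2,\qquad K_1^2=\frac{\Lambda^2}{1-\kappa'}+2\Lambda K_0.$$
Hence (4.4) holds with $K=K_1+2K_0$. □

The main theorem is stated for arbitrary displacements $v_m$, so it also applies outside Algorithm 3.1.

**Theorem 4.1.** *Let $\dim H=\infty$, and let $\omega_m\ge0$ satisfy $\limsup\omega_m<1$ and $\liminf W_N/N=0$. Let $\varepsilon\in(0,1)$, and let $X\subset H$ be bounded. There is a convex function $f:H\to\mathbb R$, with $\varepsilon$-Lipschitz gradient and $\Omega=\operatorname{argmin}f\neq\emptyset$, that has the following property.*

*Let $U$ be $\operatorname{prox}_f$ or $I-\nabla f$. Every sequence with*
$$x_0,x_1\in X,\qquad x_{m+1}=U(x_m+v_m),\qquad\|v_m\|\le\omega_m\|x_m-x_{m-1}\| \tag{4.5}$$
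*converges weakly to a point of $\Omega$ and satisfies*
$$\inf_{m\ge1}\operatorname{dist}(x_m,\Omega)\ge(1-\varepsilon)\operatorname{dist}(x_1,\Omega)>0.$$

*In particular, take $C=H$, $S=I$ and $g(x,y)=(f(y)-f(x))/\tau_1$. Then no choice of $\{T_m\}$ or $\{\beta_m\}$ makes Algorithm 3.1 converge strongly from $x_0,x_1\in X$.*

*Proof.* Put $\eta=\varepsilon/8$, and take $q,m_1,M$ as in Section 3. As in [11, 18], the orbit will follow a path that turns from one vector of an orthonormal sequence to the next. We give each edge of the path its own time scale, and choose the time scales so that the total displacement $\sum\omega_md_m$ is small whatever the directions of the $v_m$.

**Step 1: The path.** Let $\{h_j\}_{j\ge1}$ be orthonormal. Choose positive integers $n_j$ with $\sum_j\pi^2/(8n_j)\le\eta$. Enumerate the pairs $(j,i)$, $1\le i\le n_j$, lexicographically by $k=1,2,\dots$. For $k=(j,i)$ put $\varphi_k=\pi/(2n_j)$ and
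$$\xi_k=\cos(i\varphi_k)h_j+\sin(i\varphi_k)h_{j+1},\qquad\zeta_k=-\sin(i\varphi_k)h_j+\cos(i\varphi_k)h_{j+1}.$$
Let $a_0=h_1$ and $a_k=\big(\prod_{l\le k}\cos\varphi_l\big)\xi_k$. Since $\sum_k\varphi_k^2/2\le\eta$, we have $1-\eta\le\|a_k\|\le1$. Moreover,
$$a_{k-1}=a_k-\ell_k\zeta_k,\qquad\langle a_k,\zeta_k\rangle=0,\qquad\langle a_l,\zeta_k\rangle\ge0\quad(l\ge k), \tag{4.6}$$
where $\ell_k=\|a_{k-1}\|\sin\varphi_k\in(0,1]$. The last inequality is clear when $l$ and $k$ belong to the same arc $j$. On later arcs, $a_l$ is a nonnegative combination of $h_{j+1},h_{j+2},\dots$, and each of these has a nonnegative inner product with $\zeta_k$.

Let $D_k=\{x:\langle x,\zeta_i\rangle\ge0,\ i\le k\}$ and $D_0=H$. Let $G_k\ge1$ be the constant of Lemma 2.2 for $D_k$. Define
$$f(x)=\frac12\sum_{k\ge1}\lambda_k\langle x,\zeta_k\rangle_-^2, \tag{4.7}$$
with positive weights to be chosen. Then $\Omega=\bigcap_kD_k$, which contains $0$.

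For $k=(j,n_j)$ we have $\zeta_k=-h_j$ and $\xi_k=h_{j+1}$. Hence $\langle p,h_j\rangle\le0$ for all $p\in\Omega$ and all $j$. It follows that
$$\operatorname{dist}(a_k,\Omega)\ge1-\eta\quad\text{for }k=(j,n_j). \tag{4.8}$$

**Step 2: The weights.** Put $\Gamma=32M^2$ and $A_k=9G_k/(1-q^2)$. We choose positive integers $B_k$ recursively and set $\lambda_k=2A_k/B_k$. Once $\lambda_k$ is fixed, we choose an integer $N_k$ with $(1+\lambda_k)^{-N_k}\le2^{-k}\eta$. We require
$$2\lambda_1\le\eta,\qquad m_1M\sqrt{\Gamma\lambda_1}\le\eta/2,\qquad m_1\le2B_1, \tag{4.9}$$
and, for $k\ge2$,
$$\lambda_k\le\frac{\lambda_{k-1}}2,\qquad2N_{k-1}\lambda_k\le2^{1-k}\eta,\qquad m_1+2B_{k-1}\Big\lceil\log_2\frac{\lambda_1}{\lambda_k}\Big\rceil\le2B_k. \tag{4.10}$$
These conditions hold for all sufficiently large $B_k$. By Lemma 2.3, we can also require
$$\Big(\frac{2\Gamma A_k}{1-q^2}\Big)^{1/2}\Phi(B_k)\le2^{-k-1}\eta,\quad k\ge1. \tag{4.11}$$
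Since $\sum_{i>k}\lambda_i\le2\lambda_{k+1}$, the gradient of $f$ is $\eta$-Lipschitz.

We first treat starting points $x_0,x_1$ within distance $\rho=\min\{\eta,\sqrt{\lambda_1}/2\}$ of $h_1$.

**Step 3: Energy estimates.** Let $E_m=2f(x_m)+d_m^2$. Apply (2.1) with $z=x_m+v_m$ and $x=x_m$. This gives
$$E_{m+1}\le E_m-(1-\omega_m^2)d_m^2.$$
Since $E_1\le9\lambda_1$ and $E_{m+1}\le\max\{1,\omega_m^2\}E_m$, we have $E_m\le\Gamma\lambda_1$ for all $m$. By (4.9),
$$\sum_{m<m_1}\omega_md_m\le\eta/2. \tag{4.12}$$
For $m\ge m_1$, the sequence $E_m$ is nonincreasing and
$$\sum_{i\ge m}d_i^2\le\frac{E_m}{1-q^2}. \tag{4.13}$$

Now let $\|x\|\le2$ and $\hat x=P_{D_k}x$. Then $\|\hat x\|\le2$, so $f(\hat x)\le4\lambda_{k+1}$. By Lemma 2.2, $\|x-\hat x\|^2\le2G_kf(x)/\lambda_k$. Convexity and Young's inequality give
$$f(x)\le f(\hat x)+\|\nabla f(x)\|\,\|x-\hat x\|\le4\lambda_{k+1}+\tfrac12f(x)+\frac{G_k}{\lambda_k}\|\nabla f(x)\|^2.$$
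Thus $2f(x)\le16\lambda_{k+1}+4G_k\|\nabla f(x)\|^2/\lambda_k$.

For $m\ge m_1$, Lemma 2.1 gives $\|\nabla f(x_{m+1})\|\le d_m+d_{m+1}$. If also $\|x_{m+1}\|\le2$, then for every $k$,
$$E_{m+2}\le E_{m+1}\le16\lambda_{k+1}+\frac{9G_k}{\lambda_k}(d_m^2+d_{m+1}^2)\le16\lambda_{k+1}+\frac{B_k}2(E_m-E_{m+2}).$$
When $E_{m+2}>\Gamma\lambda_{k+1}$, this implies $E_m\ge(1+1/B_k)E_{m+2}$.

Suppose that $\|x_i\|\le2$ for $1\le i\le n$. Since $(1+1/B_k)^{B_k}\ge2$, iteration gives
$$E_{m+2jB_k}\le2^{-j}E_m\quad\text{if }m\ge m_1,\ \ m+2jB_k\le n,\ \ E_{m+2jB_k}>\Gamma\lambda_{k+1}. \tag{4.14}$$

**Step 4: The total displacement.** We claim that
$$\sum_{m\ge1}\omega_md_m\le\eta. \tag{4.15}$$
It suffices to prove $\sum_{m\le n}\omega_md_m\le\eta$ under the hypothesis that $\|x_i\|\le2$ for $1\le i\le n$. Indeed, $U$ is nonexpansive and fixes $0$, so this bound gives $\|x_{n+1}\|\le\|x_1\|+\eta\le2$, and induction applies.

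Consider the sets
$$J_k=\{m:\ m_1\le m\le n,\ \ \Gamma\lambda_{k+1}<E_m\le\Gamma\lambda_k\}.$$
They are intervals of integers, and they cover all $m\in[m_1,n]$ with $d_m>0$. For nonempty $J_k$, let $t_k=\min J_k$.

We first show that $t_k\le2B_k$. For $k=1$ this holds because $t_1=m_1$. For $k\ge2$, let $j=\lceil\log_2(\lambda_1/\lambda_k)\rceil$ and $m'=m_1+2jB_{k-1}$. If $m'<t_k$, then $E_{m'}>\Gamma\lambda_k$. But (4.14) at level $k-1$ then gives $E_{m'}\le2^{-j}\Gamma\lambda_1\le\Gamma\lambda_k$, a contradiction. Hence $t_k\le m'\le2B_k$ by (4.10).

Split $J_k$ into the blocks
$$J_{k,j}=J_k\cap[t_k+2jB_k,\ t_k+2(j+1)B_k),\qquad j\ge0.$$
All indices in $J_{k,j}$ are at most $2(j+2)B_k$. By (4.14), the energy at the first index of a nonempty block is at most $2^{-j}\Gamma\lambda_k$. Since $\omega_m^2\le\omega_m$ for $m\ge m_1$, the Cauchy–Schwarz inequality and (4.13) give
$$\sum_{m\in J_{k,j}}\omega_md_m\le W_{2(j+2)B_k}^{1/2}\Big(\frac{2^{-j}\Gamma\lambda_k}{1-q^2}\Big)^{1/2}.$$
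Substitute $\lambda_k=2A_k/B_k$ and sum over $j$. The result is the left-hand side of (4.11). Summing over $k$ and adding (4.12) proves (4.15).

**Step 5: The unperturbed orbit.** Let $f_k$ be the $k$th partial sum of (4.7), and let $U_k$ be the corresponding mapping. Then
$$\|Ux-U_kx\|\le2\lambda_{k+1}\|x\|.$$
This is immediate for the gradient step. For the proximal step it follows from $Ux=U_k\big(x-\nabla(f-f_k)(Ux)\big)$ and $\|Ux\|\le\|x\|$.

By (4.6), the segment $[a_{k-1},a_k]$ lies in $D_{k-1}$, and
$$\nabla f_k(a_k-t\zeta_k)=-\lambda_kt\zeta_k,\qquad0\le t\le\ell_k.$$
Hence $U_k$ maps this segment into itself, multiplying $t$ by $(1+\lambda_k)^{-1}$ or by $1-\lambda_k$. Therefore
$$\|U^{N_k}a_{k-1}-a_k\|\le(1+\lambda_k)^{-N_k}+2N_k\lambda_{k+1}\le2^{1-k}\eta.$$
With $s_k=N_1+\dots+N_k$, nonexpansiveness gives $\|U^{s_k}a_0-a_k\|\le2\eta$.

**Step 6: Conclusion.** By (4.15), $\|x_{m+1}-U^ma_0\|\le\rho+\eta\le2\eta$. Hence $\|x_{s_k+1}-a_k\|\le4\eta$. By (4.8), $\operatorname{dist}(x_m,\Omega)\ge1-5\eta$ for infinitely many $m$.

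For $p\in\Omega$ we have
$$\|x_{m+1}-p\|\le\|x_m-p\|+\|v_m\|. \tag{4.16}$$
Together with (4.15), this gives $\operatorname{dist}(x_m,\Omega)\ge1-6\eta$ for all $m\ge1$. Since $\operatorname{dist}(x_1,\Omega)\le1+\eta$, the distance bound follows.

By (4.15) and (4.16), $\|x_m-p\|$ converges for each $p\in\Omega$. By (4.13), $\nabla f(x_m)\to0$, so $f(x_m)\le\langle\nabla f(x_m),x_m\rangle\to0$. Opial's lemma now gives weak convergence to a point of $\Omega$.

The mapping $U$ is positively homogeneous and $\Omega$ is a cone. The conclusions therefore hold for starting points within distance $R\rho$ of $Rh_1$, for every $R>0$. Choose $R$ with $R\rho\ge\sup_{x\in X}\|x\|$, and replace $f$ by $f(\cdot+Rh_1)$. This gives the result for $X$.

Finally, for the stated $C$, $S$ and $g$, Algorithm 3.1 reduces to $x_{m+1}=\operatorname{prox}_f(z_m)$. By Lemma 3.1, every run satisfies (4.5). □

**Remark 4.1.** The gradient step gives a counterexample for the pure fixed point problem. For $\beta_m\equiv\beta$, take $\varepsilon\le\beta$, $C=H$, $g=0$ and $S=I-\beta^{-1}\nabla f$.

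We turn to the converse. The two cases in its proof, according to whether the anchoring parameters are summable, follow He et al. [15]. The first case is the usual argument for quasi-nonexpansive Halpern iterations; compare [20]. The second needs an additional argument because the available displacement may vanish for long stretches.

**Theorem 4.2.** *Let $T_m$ be chosen by rule (3.3). Suppose that either*

*(a) $\liminf\omega_m>0$, or*

*(b) $\liminf W_N/N>0$ and the problem is of type 1 or type 2.*

*Then, for all $x_0,x_1$, the sequence $\{x_m\}$ converges strongly to a point of $\Omega$.*

*Proof.* Let $p=P_\Omega x_1$. Since $\alpha_m\in[0,1)$, inequality (4.2) gives $\|x_{m+1}-p\|\le\max\{\|x_m-p\|,\|x_1-p\|\}$ for $m\ge m_0$. Thus $\{x_m\}$ and $\{z_m\}$ are bounded.

**Case 1: $L_m\to\infty$.** Then $\alpha_m\to0$, and $\sum\alpha_m=\infty$ by the Abel–Dini theorem. For $m\ge m_0$, (4.2) gives
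$$\|x_{m+1}-p\|^2\le(1-\alpha_m)\|x_m-p\|^2+2\alpha_m\langle x_1-p,z_m-p\rangle-\nu r_m^2.$$
Fix $\eta>0$. We claim that $2\alpha_m\langle x_1-p,z_m-p\rangle-\nu r_m^2\le\eta\alpha_m$ for large $m$. Otherwise, along a subsequence, $r_m\to0$ and $\langle x_1-p,z_m-p\rangle>\eta/2$. By Lemma 4.1, a weak cluster point $\bar x$ of this subsequence of $\{z_m\}$ lies in $\Omega$. It satisfies $\langle x_1-p,\bar x-p\rangle\ge\eta/2$, which contradicts $p=P_\Omega x_1$.

Hence, for large $m$,
$$\|x_{m+1}-p\|^2-\eta\le(1-\alpha_m)\big(\|x_m-p\|^2-\eta\big).$$
This gives $\limsup\|x_m-p\|^2\le\eta$, so $x_m\to p$.

**Case 2: $\sum\sigma_md_m<\infty$.** Then $\sum\|v_m\|<\infty$. It suffices to show that $\{x_m\}$ is a Cauchy sequence, since (4.2) then gives $r_m\to0$ and Lemma 4.1 places the limit in $\Omega$. Under (a) we have $\sum d_m<\infty$, and we are done.

Assume (b). From $e_m\le d_{m+1}+\|v_m\|$ we obtain $\sum\sigma_{m+1}e_m<\infty$. Choose $m_2\ge m_0$ so that, for $m\ge m_2$, the residual $e_m$ vanishes either never or infinitely often. Put $\bar e_m=\min_{m_2\le j\le m}e_j$.

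By (b) and (3.1), there are $c_0,K'>0$ with
$$\sum_{m=m_2}^N\sigma_{m+1}\ge c_0(N-m_2+1)-K',\quad\forall N\ge m_2.$$
Since $\bar e_m$ is nonincreasing, summation by parts gives
$$c_0\sum_{m\ge m_2}\bar e_m\le K'\bar e_{m_2}+\sum_{m\ge m_2}\sigma_{m+1}\bar e_m<\infty.$$
In particular $\bar e_m\to0$. By the choice of $m_2$, the set $\mathcal R=\{j\ge m_2:e_j=\bar e_j\}$ is infinite.

Let $j<j'$ be consecutive elements of $\mathcal R$, and let $j\le m<j'$. Then $\bar e_m=e_j$, and (4.4) gives
$$\|z_{m+1}-z_j\|\le\|z_m-z_j\|+K\bar e_m+\|v_{m+1}\|.$$
Sum these inequalities and join consecutive intervals by the triangle inequality. We obtain
$$\|z_n-z_j\|\le\sum_{m\ge j}\big(K\bar e_m+\|v_{m+1}\|\big),\qquad j\in\mathcal R,\ n\ge j.$$
The right-hand side tends to zero as $j\to\infty$ in $\mathcal R$. Hence $\{z_m\}$ and $\{x_m\}$ are Cauchy sequences. □

Say that strong convergence *can be forced* on a class of problems if, for each problem in the class and all $x_0,x_1$, some sequence $\{T_m\}$ makes $\{x_m\}$ converge strongly.

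**Corollary 4.1.** *Let $\dim H=\infty$, and fix parameters satisfying Assumption 3.2.*

*(i) Strong convergence can be forced on the problems of type 1 if and only if $\liminf W_N/N>0$. When $\beta_m$ is constant, the same holds for type 2.*

*(ii) If $\{\omega_m\}$ converges, strong convergence can be forced on all problems satisfying Assumption 3.1 if and only if $\lim\omega_m>0$.*

*In each case, whenever it can be forced, rule (3.3) forces it.*

*Proof.* The problem in Theorem 4.1 is of type 1, and also of type 2 when $\beta_m$ is constant. This gives necessity. Theorem 4.2 gives sufficiency. □

We now consider rates. Small rotations are the known worst case without inertia [12]. They remain hard for every choice of $T_m$ once the angle is matched to $W_N$.

**Theorem 4.3.** *Let $N\ge1$ and $R>0$. There is a problem with $C=H=\mathbb R^2$, $g=0$ and $S$ a rotation, together with points $x_0=x_1$ at distance $R$ from $\Omega$, such that every choice of $\{T_m\}$ gives*
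$$\min_{m\le N}e_m\ge\frac{b(1-q)}{8M}\cdot\frac R{\sqrt N+W_N}.$$

*Proof.* Put $L=M/(1-q)$ and $s=1/(4L(\sqrt N+W_N))$. Identify $\mathbb R^2$ with $\mathbb C$, and let $Sz=e^{i\varphi}z$ with $|e^{i\varphi}-1|=s$. Then $\Omega=\{0\}$. Take $|x_1|=R$.

We have $e_m=\beta_ms|z_m|$ and $|x_{m+1}|^2=(1-\beta_m(1-\beta_m)s^2)|z_m|^2$. Hence
$$0\le|z_m|-|x_{m+1}|\le s^2|z_m|/4.$$
We show by induction that $\big||z_m|-R\big|\le R/2$ for $m\le N$. Suppose this holds at all earlier indices. Then $d_{j+1}\le\omega_jd_j+2sR$ for $j<m$. Since $d_1=0$, (3.1) gives $d_j\le2sRL$ for $j\le m$. Therefore
$$\big||z_m|-R\big|\le\sum_{j\le m}\omega_jd_j+\sum_{j<m}\frac{s^2|z_j|}4\le2sRLW_N+\frac{Ns^2R}2\le\frac R2.$$
Thus $e_m\ge bsR/2$ for $m\le N$. □

**Theorem 4.4.** *Let $x_0=x_1$, and let $R>0$ satisfy $R\ge\operatorname{dist}(x_1,\Omega)$.*

*(i) Suppose that $\tau_1\le\kappa/(2c)$. There is a sequence $\{T_m\}$, depending on $P_\Omega x_1$, such that for all $N$,*
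$$\min_{m\le N}e_m\le\Big(5M+\frac{1+M}{\sqrt\nu}\Big)\frac R{\sqrt N+W_N}.$$

*(ii) Suppose that the problem is of type 2 and $\{\omega_m\}$ is nonincreasing. The rule*
$$v_m=\alpha_m(x_1-x_m),\qquad\alpha_m=\frac{\sigma_md_m}{2R},$$
*is realized by nonexpansive mappings $T_m$ and gives $W_Ne_N\le60MR$ for all $N$. The choice $T_m=0$ gives $e_N\le R/\sqrt{\nu N}$. Thus, for given $N$, the better of these two rules attains the order $R/(\sqrt N+W_N)$ without knowledge of a solution.*

*Proof.* Let $p=P_\Omega x_1$. In both parts we may take $m_0=1$.

(i) By Lemma 3.1, we can place $z_m$ on the segment $[x_m,p]$ at distance $\min\{\sigma_md_m,\|x_m-p\|\}$ from $x_m$. If $z_m=p$ for some $m\le N$, then $e_m=0$. Otherwise $\|z_m-p\|=\|x_m-p\|-\sigma_md_m$ for $m\le N$, and (4.2) gives
$$\sum_{m\le N}\sigma_md_m\le R,\qquad\nu\sum_{m\le N}e_m^2\le R^2.$$
Let $e_*=\min_{m\le N}e_m$. The second inequality gives $\sqrt Ne_*\le R/\sqrt\nu$, and hence $\omega_1e_*\le MR/\sqrt\nu$.

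Since $e_{m-1}\le d_m+\sigma_{m-1}d_{m-1}$, the first inequality gives $\sum_{m=2}^N\sigma_me_{m-1}\le5R/4$. By (3.1), $(W_N-\omega_1)e_*\le5MR$. Adding the three bounds proves (i).

(ii) By induction, all $x_m$ and $z_m$ lie within distance $R$ of $p$. Hence $d_m\le2R$, $\alpha_m\le1/4$ and $\|v_m\|\le\sigma_md_m$, so Lemma 3.1 applies. For $m\ge2$,
$$z_m-z_{m-1}=(1-\alpha_m)(x_m-x_{m-1})+(\alpha_m-\alpha_{m-1})(x_1-x_{m-1}).$$
Put $\delta_m=|d_m-d_{m-1}|$ and $\pi_m=\sigma_{m-1}-\sigma_m\ge0$. Since $x_{m+1}=Uz_m$ with $U$ nonexpansive,
$$d_{m+1}-d_m\le-\alpha_md_m+|\sigma_md_m-\sigma_{m-1}d_{m-1}|\le-\alpha_md_m+\pi_md_m+\delta_m/4.$$

Let $V_m=d_m+\delta_m/2$. With $t=d_{m+1}-d_m$, we have $V_{m+1}-V_m=\max\{t/2,3t/2\}-\delta_m/2$. Therefore
$$V_{m+1}\le V_m+\tfrac32\pi_md_m-\tfrac12\alpha_md_m-\tfrac18\delta_m.$$
Since $\delta_m\le2R$ and $\sigma_m\le1/4$,
$$\tfrac12\alpha_md_m+\tfrac18\delta_m\ge\frac{\sigma_m(d_m^2+\delta_m^2)}{4R}\ge\frac{\sigma_mV_m^2}{5R}.$$

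Put $\rho_m=\prod_{i=2}^{m-1}(1+\frac32\pi_i)$, so that $1\le\rho_m\le\exp(3/8)<3/2$. Then $Y_m=V_m/\rho_m$ satisfies
$$Y_{m+1}\le Y_m-\frac{\sigma_mY_m^2}{8R}.$$
Hence $1/Y_{m+1}\ge1/Y_m+\sigma_m/(8R)$ as long as $Y_{m+1}>0$. Since $Y_2\le3R$, we obtain $V_{N+1}\sum_{m\le N}\sigma_m\le12R$. Finally, $e_N\le d_{N+1}+d_N/4\le\frac54V_{N+1}$, and (3.1) gives $W_Ne_N\le60MR$.

If $T_m=0$, then $x_{m+1}=Ux_m$, so $e_m$ is nonincreasing. By (4.2), $\nu Ne_N^2\le R^2$. □

## 5. Examples

Table 1 applies Corollary 4.1 and Theorems 4.3 and 4.4(i) to several choices with $\gamma_m=\theta_m$. The middle column refers to infinite-dimensional spaces. The last column assumes $\beta_m\in[b,1-b]$ and $\tau_1\le\kappa/(2c)$.

**Table 1.** What the best choice of $\{T_m\}$ can guarantee.

| $\gamma_m=\theta_m$ | Can strong convergence be forced? | Optimal order of $\min_{m\le N}e_m$ |
|---|---|---|
| any summable sequence | no | $N^{-1/2}$ |
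| $m^{-a}$, $1/2\le a\le1$ | no | $N^{-1/2}$ |
| $m^{-a}$, $0<a<1/2$ | no | $N^{a-1}$ |
| $1/\log(m+1)$ | no | $(\log N)/N$ |
| $1/4$ on multiples of $100$, otherwise $0$ | yes, for types 1 and 2 | $1/N$ |
| any constant in $(0,\sqrt2-1)$ | yes | $1/N$ |

**Example 5.1.** The experiments in [1] use $\gamma_m=\theta_m=1/(10m^2+1)$ and $\beta_m=1/(5m)$. These $\beta_m$ fall outside Assumption 3.2, but Theorem 4.1 does not depend on $\beta_m$. So no choice of $T_m$ guarantees strong convergence with these parameters. This is a worst-case statement and does not conflict with the behavior reported on the two test problems in [1].

**Example 5.2.** Let $\gamma_m=\theta_m=1/4$ when $k!\le m\le2\,k!$ for some $k$, and let both be zero otherwise. Then $\limsup W_N/N>0$, so the optimal residual has order $1/N$ along a sequence of horizons. However, $W_N/N\to0$ along $N=k!-1$. Hence strong convergence cannot be forced.

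## 6. Conclusions

Under Assumption 3.2, the sums $W_N$ measure what the mappings $T_m$ can contribute. With the summable parameters of [1], no choice of $T_m$ guarantees strong convergence in infinite dimensions or improves the worst-case order $N^{-1/2}$ of the step residual. Arbitrarily small positive constant parameters allow strong convergence and, with a small initial step size and problem-dependent $T_m$, the order $1/N$.

Three questions remain. We have not treated $\limsup\omega_m\ge1$. Outside types 1 and 2, we do not know when strong convergence can be forced if $\liminf\omega_m=0<\liminf W_N/N$. Finally, we attain the optimal rate without knowledge of a solution only for type 2 with nonincreasing $\omega_m$ and a known bound $R$.
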